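\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{fullpage}
\usepackage{enumerate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\CC}{\mathbb C}
\newcommand{\A}{\mathbf A}
\newcommand{\B}{\mathbf B}
\newcommand{\Cc}{\mathbf C}
\newcommand{\At}{\widetilde{\mathbf A}}
\newcommand{\Id}{\mathbf I}
\newcommand{\one}{\mathbf 1}
\newcommand{\Gp}{\mathbf G}
\newcommand{\Geo}{\mathcal G}
\newcommand{\s}{\mathcal S}
\newcommand{\GL}{\operatorname{GL}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\mm}{\operatorname{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\capa}{\mathbf{cap}}

\begin{document}
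\title[The Cauchy-Binet formula and AJN data]{The Cauchy-Binet formula and the Anantharam-Jog-Nair inequality with integral exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chindris and Derksen proved a six-part structure theorem for the Anantharam-Jog-Nair entropy inequality with positive integral exponents. It treats the finiteness of the best constant, formulas for that constant, and the existence and uniqueness of Gaussian extremizers. Their proof rests on operator scaling and on Kempf-Ness theory.

Starting, as they do, from the Gaussian formula for the constant, we prove the whole theorem by linear algebra, one-variable convexity and compactness. In the ratios of consecutive eigenvalues of the covariance matrix, the function to be minimized is a Laurent polynomial with non-negative coefficients. It has a largest exponent, whose entries are the numbers that define semi-stability. All six parts follow quickly from this, and uniqueness needs no Schur hypothesis.
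\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection{Motivation}
Fix, for the whole paper, positive integers $c_1,\dots,c_k$ and $p_1,\dots,p_m$, called the exponents, and write $[L]=\{1,\dots,L\}$. By a \emph{tuple} we mean a family $\A=(A_{ij}\in\RR^{n_j\times d_i})_{i\in[k],j\in[m]}$ of matrices whose sizes satisfy
\begin{equation}\label{balance}
\sum_{i=1}^k c_id_i=\sum_{j=1}^m p_jn_j.
\end{equation}
Put $\RR^D=\RR^{d_1}\oplus\dots\oplus\RR^{d_k}$ and $A_j=[A_{1j}\cdots A_{kj}]:\RR^D\to\RR^{n_j}$. The tuple is an \emph{AJN-datum}, or just a \emph{datum}, if every $A_j$ is onto.

For a datum $\A$, let $\mm(\A)$ be the smallest $K\in\RR\cup\{+\infty\}$ such that
$$
\sum_{i=1}^k c_ih(X_i)\leq\sum_{j=1}^m p_jh(A_jX)+K
$$
whenever $X=(X_1,\dots,X_k)$ has independent components $X_i\in\RR^{d_i}$ with finite entropies and second moments. This family of inequalities contains the entropy power inequality and the entropic Brascamp-Lieb inequalities. By a theorem of Anantharam, Jog, and Nair \cite[Theorem 3]{AJN22}, the same constant is obtained if the $X_i$ are required to be centered Gaussians.

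Let $\s$ be the set of positive definite block-diagonal matrices $\Sigma=\diag(\Sigma_1,\dots,\Sigma_k)$ with $\Sigma_i\in\RR^{d_i\times d_i}$. A Gaussian with covariance $\Sigma_i$ has entropy $\frac12\log\det(2\pi e\Sigma_i)$, and the factors $2\pi e$ cancel by \eqref{balance}. Hence
\begin{equation}\label{def-cap}
\mm(\A)=-\tfrac12\log\capa(\A),\qquad
\capa(\A):=\inf_{\Sigma\in\s}\Phi_\A(\Sigma),\qquad
\Phi_\A(\Sigma):=\frac{\prod_{j}\det(A_j\Sigma A_j^T)^{p_j}}{\prod_{i}\det(\Sigma_i)^{c_i}}.
\end{equation}
We call $\A$ \emph{feasible} if its \emph{capacity} $\capa(\A)$ is positive, that is, if $\mm(\A)<\infty$. A \emph{(Gaussian) extremizer} of a datum is a $\Sigma\in\s$ at which the infimum is attained, and a datum that has one is \emph{extremizable}. For a tuple that is not a datum we take \eqref{def-cap} as a definition; it gives $\Phi_\A=0$ and $\mm(\A)=+\infty$.

Chindris and Derksen \cite{CD23} analyzed the minimization problem \eqref{def-cap} by means of quiver invariant theory. The purpose of this paper is to derive their main theorem from one application of the Cauchy-Binet formula.

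\subsection{Our results}
We need some terminology. The group $\Gp=\prod_i\GL(d_i,\RR)\times\prod_j\GL(n_j,\RR)$, whose elements we write as $g=(g(\underline i),g(j))_{i,j}$, acts on tuples by $(g\cdot\A)_{ij}=g(j)A_{ij}g(\underline i)^{-1}$. Tuples in the same orbit are \emph{equivalent}. Let $\Gp_\chi$ be the kernel of the character
$$
\chi(g)=\prod_i\det(g(\underline i))^{c_i}\prod_j\det(g(j))^{-p_j}.
$$
A \emph{degeneration} of $\A$ is a tuple in the Euclidean closure of $\Gp_\chi\cdot\A$. (For the Zariski closure, see Remark \ref{zariski}.)

A \emph{product subspace} of $\RR^D$ is a subspace $U=U_1\oplus\dots\oplus U_k$ with $U_i\subseteq\RR^{d_i}$. It is \emph{proper} if $0\neq U\neq\RR^D$. Set
$$
\delta(U)=\sum_j p_j\dim A_jU-\sum_i c_i\dim U_i.
$$
For a datum, $\delta(0)=\delta(\RR^D)=0$. A datum is \emph{semi-stable} if $\delta(U)\geq0$ for all proper product subspaces $U$, and \emph{simple} if $\delta(U)>0$ for all of them. It is \emph{semi-simple} if it is equivalent to a direct sum of simple data. Here $(\B\oplus\Cc)_{ij}=\diag(B_{ij},C_{ij})$, and some of the dimensions of a summand may be zero. These are the notions used in \cite{CD23}; see Remark \ref{dictionary}. Finally, $\A$ is \emph{geometric} if
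\begin{equation}\label{geometric}
A_jA_j^T=\Id\ \text{ for all } j\in[m],\qquad \sum_j p_jA_{ij}^TA_{ij}=c_i\Id\ \text{ for all } i\in[k],
\end{equation}
and we put $\Geo(\A)=\{g\in\Gp\mid g\cdot\A\text{ is geometric}\}$.

\begin{theorem}[{compare to \cite[Theorem 1]{CD23}}]\label{main}
The following hold for every AJN-datum $\A$ with positive integral exponents.
\begin{enumerate}
\item (\textbf{Finiteness}) $\A$ is feasible if and only if it is semi-stable.
\smallskip

\item (\textbf{Geometric form}) $\A$ is semi-simple if and only if $\Geo(\A)\neq\emptyset$.
\smallskip

\item (\textbf{Character formula}) If $\A$ is feasible, then it has a semi-simple degeneration. For every semi-simple degeneration $\At$ and every $g\in\Geo(\At)$,
$$\mm(\A)=-\log|\chi(g)|.$$

\item (\textbf{Decomposition}) Suppose that, for all $i$ and $j$,
\begin{equation}\label{triangular}
A_{ij}=\begin{pmatrix}B_{ij}&X_{ij}\\0&C_{ij}\end{pmatrix},
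\quad\text{where } B_{ij}\in\RR^{n^1_j\times d^1_i}\text{ and }\sum_i c_id_i^1=\sum_j p_jn_j^1.
\end{equation}
Then $\mm(\A)=\mm(\B)+\mm(\Cc)$ in $\RR\cup\{+\infty\}$.
\smallskip

\item (\textbf{Existence of extremizers}) $\A$ is extremizable if and only if it is semi-simple. Its extremizers are then exactly the $\Sigma$ with $\Sigma_i=g(\underline i)^{-1}g(\underline i)^{-T}$, $i\in[k]$, for some $g\in\Geo(\A)$.
\smallskip

\item (\textbf{Uniqueness of extremizers}) $\A$ has exactly one extremizer up to scaling if and only if it is simple.
\end{enumerate}
\end{theorem}

In \cite{CD23}, the ``if'' half of (6) is stated only for Schur data, those whose endomorphisms are all scalar. The proof there goes through \cite{CD22}, which uses the positivity criterion for the capacity of completely positive operators \cite{Gur04,GGOW18} and the real form of the Kempf-Ness theorem \cite{KN79}. Several parts also have separate proofs. Part (1) is in \cite{AJN22}. Aras, Courtade, and Zhang relate extremizable and geometric data in \cite[Theorem 11]{ACZ22}. They also describe all extremizers by stochastic methods \cite[Theorem 16]{ACZ22}, and (6) can be extracted from that description. The recent paper \cite{CD26} treats geometric data by elementary means, but quotes the criteria in (1) and (5). For $k=1$, the basic reference is \cite{BCCT08}.

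Our contribution is the proof, which needs no quoted result once \eqref{def-cap} is in place. Its ingredients have precedents. The Cauchy-Binet expansion in an eigenbasis is due to Barthe \cite{Bar98} in rank one and to Bennett, Bez, Cowling, and Flock \cite{BBCF17} in general, and our Lemma \ref{closure} is the continuity argument of \cite{BBCF17}. Gurvits \cite{Gur04} reduces operator capacity to diagonal matrices in a similar way. Bez, Gauvan, and Tsuji \cite{BGT25} use the expansion to study the regularity of capacity and to reprove the Brascamp-Lieb finiteness criterion. The greedy selection from an ordered eigenbasis comes from \cite[Section 5]{BCCT08}. Convexity along the curves $s\mapsto\Sigma^s$ is the mechanism behind \cite{KN79}, and it is applied to a closely related likelihood function in \cite{AMR08}.

The simplification is that one statement, Lemma \ref{expansion}, replaces the different tools used for the different parts. In suitable variables the expansion has a single top monomial, whose exponents are values of $\delta$. Keeping only that monomial gives finiteness, existence and uniqueness. Comparing degrees splits an extremizable datum into simple ones. The non-negativity of the coefficients handles geometric data and degenerations. No invariant theory, operator scaling, polytopes or determinant inequalities are needed.

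\section{The capacity and its expansion}

From now on some of the $d_i$ and $n_j$ may be zero, provided that $D\geq1$; an empty determinant equals $1$. Let $\Gp$ act on $\s$ by $(g\cdot\Sigma)_i=g(\underline i)\Sigma_ig(\underline i)^T$. The definition of $\Phi$ and \eqref{balance} give $\Phi_\A(s\Sigma)=\Phi_\A(\Sigma)$ for $s>0$, and
\begin{gather}
\Phi_\A(\Sigma)=\chi(g)^2\,\Phi_{g\cdot\A}(g\cdot\Sigma),\qquad \capa(\A)=\chi(g)^2\,\capa(g\cdot\A),\label{equivariance}\\
\Phi_{\B\oplus\Cc}(\Sigma'\oplus\Sigma'')=\Phi_\B(\Sigma')\,\Phi_\Cc(\Sigma'').\label{sum}
\end{gather}
Thus $g$ carries the extremizers of $\A$ onto those of $g\cdot\A$. It also preserves semi-stability, simplicity and semi-simplicity. Since $\Gp$ is transitive on $\s$, every extremizable datum is equivalent to one with extremizer $\Id$.

\begin{remark}\label{dictionary}
In \cite{CD23} a datum is viewed as the representation $(A_{ij}/\sqrt{c_i})$ of a complete bipartite quiver, with weights $c_i$ and $-p_j$. A subrepresentation is a product subspace $U$ together with subspaces $W_j\supseteq A_jU$, and its weight is $-\delta(U)-\sum_jp_j\dim(W_j/A_jU)$. So a datum is semi-stable, simple or semi-simple exactly when this representation is semi-stable, stable or polystable.
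\end{remark}

\subsection{The Cauchy-Binet expansion}
A \emph{frame} is an ordered orthonormal basis $v=(v_1,\dots,v_D)$ of $\RR^D$ in which each vector lies in one of the summands $\RR^{d_i}$. The frames form a compact set. Each $F_r=\operatorname{span}(v_1,\dots,v_r)$ is a product subspace, and we put
$$
\delta(v)=(\delta(F_1),\dots,\delta(F_{D-1}))\in\ZZ^{D-1}.
$$
For $t\in\RR_{>0}^{D-1}$, let $\Sigma(v,t)\in\s$ have eigenvectors $v_r$ and eigenvalues $\lambda_r=t_rt_{r+1}\cdots t_{D-1}$, so that $\lambda_D=1$ and $t_r=\lambda_r/\lambda_{r+1}$. We write $t^\alpha=\prod_rt_r^{\alpha_r}$ and $\one=(1,\dots,1)$, and compare vectors entry by entry. Diagonalizing the blocks and sorting all the eigenvalues shows that
\begin{center}
every $\Sigma\in\s$ is a positive multiple of some $\Sigma(v,t)$ with $t\geq\one$.
\end{center}

\begin{lemma}\label{expansion}
Fix the dimensions $d_i$ and $n_j$. There are a finite set $\Lambda\subset\ZZ^{D-1}$ and continuous functions $a_\alpha(\A,v)\geq0$, $\alpha\in\Lambda$, of the tuple $\A$ and the frame $v$, such that
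\begin{equation}\label{laurent}
\Phi_\A(\Sigma(v,t))=\sum_{\alpha\in\Lambda}a_\alpha(\A,v)\,t^\alpha.
\end{equation}
If $\A$ is a datum, then $\delta(v)$ is the largest exponent that occurs: $a_{\delta(v)}(\A,v)>0$, and $a_\alpha(\A,v)=0$ unless $\alpha\leq\delta(v)$.
\end{lemma}

\begin{proof}
Let $\Sigma=\Sigma(v,t)$. For $J\subseteq[D]$ we have $\prod_{r\in J}\lambda_r=\prod_{r<D}t_r^{|J\cap[r]|}$. Applying the Cauchy-Binet formula to $A_j\Sigma A_j^T=\sum_r\lambda_r(A_jv_r)(A_jv_r)^T$ therefore gives
\begin{equation}\label{CB}
\det(A_j\Sigma A_j^T)=\sum_{|J|=n_j}\det(A_jv_r:r\in J)^2\prod_{r<D}t_r^{|J\cap[r]|}.
\end{equation}
The denominator of $\Phi_\A(\Sigma)$ is the monomial in which $t_r$ has exponent $\sum_ic_i\dim(F_r\cap\RR^{d_i})$, and this exponent is locally constant in $v$. Multiplying out yields \eqref{laurent}.

If the minor indexed by $J$ in \eqref{CB} is non-zero, its columns are independent, so $|J\cap[r]|\leq\dim A_jF_r$ for all $r$. Suppose $A_j$ is onto, and take $J=\{r\mid A_jv_r\notin A_jF_{r-1}\}$, where $F_0=0$. For every $r$, the vectors $A_jv_q$ with $q\in J\cap[r]$ form a basis of $A_jF_r$. So this $J$ has size $n_j$, has a non-zero minor, and attains all the bounds at once. Thus \eqref{CB} has largest exponent $(\dim A_jF_r)_{r<D}$. Largest exponents add under multiplication, so that of \eqref{laurent} is $\delta(v)$.
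\end{proof}

For a proper product subspace $U$ and $s>0$, let $\Sigma_U(s)\in\s$ act as $s$ on $U$ and as $1$ on $U^\perp$. Put $\varphi_U(s)=\Phi_\A(\Sigma_U(s))$.

\begin{corollary}\label{curves}
Let $\A$ be a datum.
\begin{enumerate}[(a)]
\item For each $\Sigma\in\s$, the function $s\mapsto\Phi_\A(\Sigma^s)$ on $\RR$ is constant or strictly convex.
\item $\varphi_U$ is a Laurent polynomial with non-negative coefficients and top degree $\delta(U)$.
\end{enumerate}
\end{corollary}

\begin{proof}
(a) We may take $\Sigma=\Sigma(v,t)$. Then $\Phi_\A(\Sigma^s)=\sum_\alpha a_\alpha(\A,v)(t^\alpha)^s$, and each term is constant or strictly convex.

(b) Choose a frame with $F_r=U$, where $r=\dim U$. In \eqref{laurent}, set $t_r=s$ and set the other variables equal to $1$.
\end{proof}

\subsection{Semi-stable and simple data}

\begin{theorem}\label{stable}
A datum is feasible if and only if it is semi-stable. A simple datum has exactly one extremizer up to scaling.
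\end{theorem}

\begin{proof}
If $\delta(U)<0$ for some $U$, then $\varphi_U(s)\to0$ as $s\to\infty$ by Corollary \ref{curves}(b). Hence a feasible datum is semi-stable.

Now choose a sequence $\Sigma(v^{(\ell)},t^{(\ell)})$, with $t^{(\ell)}\geq\one$, along which $\Phi_\A$ tends to $\capa(\A)$. Passing to a subsequence, we may assume that $v^{(\ell)}\to v$. Let $\beta=\delta(v)$ be the largest exponent for the \emph{limit} frame, and let $a=a_\beta(\A,v)>0$. Discard all terms of \eqref{laurent} except the one indexed by this fixed $\beta$. As $a_\beta$ is continuous, for large $\ell$ we get
$$
\Phi_\A\big(\Sigma(v^{(\ell)},t^{(\ell)})\big)\geq\frac a2\,\big(t^{(\ell)}\big)^\beta.
$$
If $\A$ is semi-stable, then $\beta\geq0$, and so $\capa(\A)\geq a/2>0$. If $\A$ is simple, then $\beta\geq\one$, and so the $t^{(\ell)}$ are bounded. For any limit point $t\geq\one$, the matrix $\Sigma(v,t)$ is then an extremizer.

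For uniqueness, we may assume that the simple datum $\A$ has extremizer $\Id$. Let $\Sigma=\Sigma(w,t)$, with $t\geq\one$, be an extremizer too. The function $s\mapsto\Phi_\A(\Sigma^s)$ is minimal at both $s=0$ and $s=1$, so it is constant by Corollary \ref{curves}(a). It is at least $a_{\delta(w)}(\A,w)(t^{\delta(w)})^s$, so letting $s\to\infty$ gives $t^{\delta(w)}\leq1$. Since $\delta(w)\geq\one$, we get $t=\one$ and $\Sigma=\Id$.
\end{proof}

\subsection{Geometric data}

\begin{lemma}[{compare to \cite[Theorem 11]{ACZ22} and \cite[Section 2]{CD26}}]\label{critical}
The extremizers of a datum $\A$ are exactly the matrices $g^{-1}\cdot\Id$ with $g\in\Geo(\A)$. Moreover, $\capa(\A)=\chi(g)^2$ for every $g\in\Geo(\A)$.
\end{lemma}

\begin{proof}
Suppose first that $A_jA_j^T=\Id$ for all $j$, so that $\Phi_\A(\Id)=1$. The elements of $\s$ are the matrices $e^H$ with $H=\diag(H_1,\dots,H_k)$ symmetric. From $\det(\Id+sY)=1+s\tr Y+O(s^2)$ we obtain
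$$
\frac{d}{ds}\Big|_{s=0}\Phi_\A(e^{sH})=\sum_i\tr\Big(\Big(\sum_jp_jA_{ij}^TA_{ij}-c_i\Id\Big)H_i\Big).
$$
By the convexity in Corollary \ref{curves}(a), $\Id$ is an extremizer if and only if this derivative vanishes for all $H$. That happens if and only if $\A$ is geometric.

Now let $\A$ be any datum. If $g\in\Geo(\A)$, then $g\cdot\A$ has extremizer $\Id$ and capacity $1$. By \eqref{equivariance}, $\A$ has extremizer $g^{-1}\cdot\Id$ and capacity $\chi(g)^2$. Conversely, given an extremizer $\Sigma$, put $g(\underline i)=\Sigma_i^{-1/2}$ and $g(j)=(A_j\Sigma A_j^T)^{-1/2}$. Then $g\cdot\A$ satisfies the first condition in \eqref{geometric} and has extremizer $g\cdot\Sigma=\Id$. Hence $g\in\Geo(\A)$.
\end{proof}

\section{Extremizable data and degenerations}

We first show that an extremizable datum which is not simple must split.

\begin{lemma}\label{split}
Let $\A$ be a datum that has extremizer $\Id$ and is not simple. Then $\A$ has a non-scalar extremizer. Furthermore, $\A$ is equivalent to a direct sum of two extremizable data, each with a smaller value of $D$.
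\end{lemma}

\begin{proof}
Since $\capa(\A)=\Phi_\A(\Id)>0$, the datum is semi-stable. So there is a proper product subspace $U$ with $\delta(U)=0$. By Corollary \ref{curves}(b),
$$
\varphi_U(s)=b_0+b_1s^{-1}+b_2s^{-2}+\cdots\qquad\text{with all } b_q\geq0.
$$
This function is minimal at $s=1$, so it is constant. Thus $\Sigma_U(2)$ is an extremizer.

The function $\varphi_{U^\perp}(s)=\varphi_U(1/s)$ is constant as well, so $\delta(U^\perp)=0$ by Corollary \ref{curves}(b). Using \eqref{balance}, we find
$$
0=\delta(U)+\delta(U^\perp)=\sum_jp_j\big(\dim A_jU+\dim A_j(U^\perp)-n_j\big).
$$
As $A_j$ is onto, no term is negative. Therefore $\RR^{n_j}=A_jU\oplus A_j(U^\perp)$ for every $j$. Choose orthonormal bases of the spaces $U_i$ and $U_i^\perp\subseteq\RR^{d_i}$, and any bases of $A_jU$ and $A_j(U^\perp)$. The resulting change of basis $g$ satisfies $g\cdot\Id=\Id$ and $g\cdot\A=\B\oplus\Cc$, where $\B$ and $\Cc$ are data. Since $\Id$ is an extremizer of $\B\oplus\Cc$, it is an extremizer of both summands by \eqref{sum}.
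\end{proof}

\begin{theorem}\label{extremizable}
For a datum $\A$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\A$ is semi-simple;
\item $\Geo(\A)\neq\emptyset$;
\item $\A$ is extremizable.
\end{enumerate}
Moreover, if $\A$ has exactly one extremizer up to scaling, then $\A$ is simple.
\end{theorem}

\begin{proof}
Lemma \ref{critical} shows that (b) and (c) are equivalent. By Theorem \ref{stable}, every simple datum is therefore equivalent to a geometric one. A direct sum of geometric data is geometric, so (a) implies (b).

Assume (c). We may suppose that $\Id$ is an extremizer. Then Lemma \ref{split} and induction on $D$ give (a), and the first assertion of that lemma gives the last claim.
\end{proof}

It remains to compute the capacity of data that need not be extremizable.

\begin{lemma}[{compare to \cite[Theorem 1.1]{BBCF17}}]\label{closure}
If $\At$ is a degeneration of a tuple $\A$, then $\capa(\At)=\capa(\A)$.
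\end{lemma}

\begin{proof}
Let $\kappa=\capa(\A)$. By \eqref{equivariance}, $\At$ is the limit of tuples $\A^{(\ell)}$ of capacity $\kappa$. For every $\Sigma$ we have $\Phi_{\At}(\Sigma)=\lim\Phi_{\A^{(\ell)}}(\Sigma)\geq\kappa$, so $\capa(\At)\geq\kappa$.

Next, choose $v^{(\ell)}$ and $t^{(\ell)}$ with $\Phi_{\A^{(\ell)}}(\Sigma(v^{(\ell)},t^{(\ell)}))\to\kappa$, and pass to a subsequence with $v^{(\ell)}\to v$. Fix $0<\theta<1$. For large $\ell$,
$$
a_\alpha(\A^{(\ell)},v^{(\ell)})\geq\theta\,a_\alpha(\At,v)\qquad\text{for all }\alpha\in\Lambda.
$$
Indeed, this is trivial if the right side is zero, and it follows from continuity otherwise. By \eqref{laurent},
$$
\Phi_{\A^{(\ell)}}\big(\Sigma(v^{(\ell)},t^{(\ell)})\big)\geq\theta\,\Phi_{\At}\big(\Sigma(v,t^{(\ell)})\big)\geq\theta\,\capa(\At).
$$
Letting $\ell\to\infty$ and then $\theta\to1$ gives $\kappa\geq\capa(\At)$.
\end{proof}

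The degenerations below are the usual ones; see \cite[proof of Theorem 13]{CD26}. As in \cite{CD22}, we deduce the factorization from the character formula.

\begin{theorem}\label{character}
Let $\A$ be a datum.
\begin{enumerate}[(a)]
\item If $\At$ is a degeneration of $\A$ and $g\in\Geo(\At)$, then $\capa(\A)=\chi(g)^2$.
\item If $\A$ is feasible, then it has a semi-simple degeneration.
\item If $\A$ has the form \eqref{triangular}, then $\capa(\A)=\capa(\B)\,\capa(\Cc)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Combine Lemmas \ref{critical} and \ref{closure}.

Before proving (b) and (c), note that degeneration is transitive, because an orbit closure is closed and invariant. It is compatible with direct sums, because $\chi(g\oplus g')=\chi(g)\chi(g')$. Suppose that $\A$ has the form \eqref{triangular}, and for $s>0$ let $g_s\in\Gp$ have all its components of the block form $\diag(s\Id,\Id)$. Then $\chi(g_s)=1$, and acting by $g_s$ replaces each $X_{ij}$ by $sX_{ij}$. Letting $s\to0$ shows that $\B\oplus\Cc$ is a degeneration of $\A$. By Lemma \ref{closure} and \eqref{sum},
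\begin{equation}\label{upper}
\capa(\A)=\capa(\B\oplus\Cc)\leq\capa(\B)\,\capa(\Cc).
\end{equation}

(b) We use induction on $D$. If $\A$ is simple, take $\A$ itself. Otherwise Theorem \ref{stable} provides a proper product subspace $U$ with $\delta(U)=0$. Choose positively oriented orthonormal bases of $\RR^{d_i}$ and $\RR^{n_j}$ that begin with bases of $U_i$ and $A_jU$. This change of basis lies in $\Gp_\chi$ and brings $\A$ into the form \eqref{triangular}. By \eqref{upper}, $\B$ and $\Cc$ are feasible; in particular they are data. By induction they have semi-simple degenerations $\widetilde\B$ and $\widetilde\Cc$. Then $\widetilde\B\oplus\widetilde\Cc$ is a semi-simple degeneration of $\A$.

(c) If $\B$ or $\Cc$ has $D=0$, then it is empty by \eqref{balance} and there is nothing to prove. If one of them has capacity zero, use \eqref{upper}. Otherwise, (b) and Theorem \ref{extremizable} give degenerations $\widetilde\B$ and $\widetilde\Cc$, together with $g\in\Geo(\widetilde\B)$ and $g'\in\Geo(\widetilde\Cc)$. Now $\widetilde\B\oplus\widetilde\Cc$ is a degeneration of $\A$, and $g\oplus g'\in\Geo(\widetilde\B\oplus\widetilde\Cc)$. By (a),
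\[
\capa(\A)=\chi(g)^2\chi(g')^2=\capa(\B)\,\capa(\Cc).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem \ref{stable} gives (1) and the ``if'' half of (6). Theorem \ref{extremizable} gives (2), the first assertion of (5), and the other half of (6). The list of extremizers in (5) is Lemma \ref{critical}. Since $\mm=-\frac12\log\capa$, Theorem \ref{character} gives (3) and (4).
\end{proof}

\begin{remark}\label{zariski}
Part (3) remains true if degenerations are defined with the Zariski closure. Define $\capa_\CC$ for complex tuples, using Hermitian $\Sigma$ and conjugate transposes. The proofs of Lemmas \ref{expansion}, \ref{critical} and \ref{closure} apply unchanged, with unitary frames and with $|\cdot|^2$ in place of squares. Let $\At$ be a real semi-simple datum in the Zariski closure of $\Gp_\chi\cdot\A$, and let $g\in\Geo(\At)$. The orbit of $\A$ under the complex points of $\Gp_\chi$ is constructible, so its Zariski and Euclidean closures coincide, and they contain $\At$. Hence $\chi(g)^2=\capa_\CC(\At)=\capa_\CC(\A)$. This value does not depend on $\At$, and choosing $\At$ as in Theorem \ref{character}(b) shows that it is $\capa(\A)$.
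\end{remark}

\end{document}
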